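\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{cond}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\sf T}}
\newcommand{\m}{^{(m)}}
\newcommand{\bL}{\widehat\beta_{\scriptscriptstyle\sf LASSO}}
\newcommand{\bS}{\widehat\beta_{\scriptscriptstyle\sf SHIR}}
\newcommand{\bI}{\widehat\beta_{\scriptscriptstyle\sf IPD}}
\newcommand{\Lh}{\widehat{\mathcal L}}
\newcommand{\Lt}{\widetilde{\mathcal L}}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Hh}{\widehat{\mathbb H}}
\newcommand{\Xb}{\mathbb X}
\newcommand{\lt}{\tilde\lambda}
\newcommand{\hn}[1]{\|#1\|_{H}}

\title{A Short Proof of Asymptotic Equivalence for Data-Shielding Integrative Regression under Stable Curvature}
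\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several studies cannot share their records, a joint regression has to be fitted from summary statistics. The SHIR estimator of Cai, Liu and Xia does this for sparse heterogeneous models. Their main theorem states that, under a sparsity assumption, SHIR is asymptotically as accurate as the estimator that pools all records. We give a short proof of this equivalence and of the accompanying risk bounds. Both rest on one elementary inequality that compares the errors of two arbitrary vectors through their penalties. With the normalizations made consistent, the risk bounds hold under the original conditions. The equivalence theorem is false under those conditions alone, as two examples show, and we prove it under an added condition that keeps the curvature of the loss stable. This condition always holds for least squares. It holds for logistic and strongly convex losses when the number of studies lies in the range that Cai, Liu and Xia give for their theorem. In that range it also holds for every convex loss with Lipschitz second derivative, under a condition on the design.
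\end{abstract}

\section{Introduction}

\subsection{Background}
Hospitals and cohorts that study the same outcome can estimate a regression more precisely together than apart, even when their coefficients differ. Often they may exchange summaries but not patient records. For this setting \citet{CLX} introduced data-Shielding High-dimensional Integrative Regression (SHIR). Each site fits a LASSO and reports the quadratic expansion of its loss at that fit. A central site then minimizes the sum of these quadratics plus a penalty on the common and the site-specific effects.

The benchmark for SHIR is the individual patient data (IPD) estimator, which applies the same penalty to the exact pooled loss. Theorem 1 of \citet{CLX} bounds the errors of SHIR. Their Theorem 2 bounds the errors of IPD and asserts that those of SHIR are no larger, up to terms of lower order.\footnote{Statements and numbering refer to the version arXiv:1902.06115.} The latter is a statement about leading constants, so it does not follow from rates. Moreover, neither estimator need be as sparse as the truth, and their difference need not lie in a cone on which the Hessian is well behaved.

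\subsection{Related Work}
Penalized quadratic approximations were used in lower dimensions by \citet{WL} and, for meta-analysis, by \citet{He}. In high dimensions, \citet{Lee} and \citet{Battey} average debiased local estimators. \citet{CLX} avoid debiasing, and report that this makes their equivalence proof considerably harder than that of \citet{Battey}. The plan of comparing SHIR directly with IPD, giving SHIR a slightly larger penalty, is theirs, and we keep it. Their detailed proofs are in a supplement that we have not consulted. \citet{Liu} obtain a comparison of the same type for a surrogate-assisted estimator.

Closest on the technical side is \citet{BK}. For sub-Gaussian designs, they show that a penalized estimator is close in prediction norm to the minimizer of a penalized quadratic. Our other tools are also standard. Localizing a minimizer by convexity is the method of \citet{HP}; see \citet{vdG} for the LASSO. Relative control of the logistic Hessian comes from \citet{Bach}, and the score bound is the usual one for the group LASSO \citep{Lounici}. Our key inequality combines decomposability \citep{Neg} with a form of the compatibility condition that is valid for all vectors, as in \citet[Section 5]{JN}.

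\subsection{Our Contribution}
We give one short argument for both theorems. It uses three observations.
\begin{enumerate}
\item The mixture penalty is a group penalty in the original coefficients. Common and heterogeneous effects therefore need no separate treatment, there is no identifiability constraint, and one concentration bound suffices.
\item The estimation error minus the penalty depends only on the active coordinates. This gives an inequality between the errors of any two vectors, sparse or not (Lemma \ref{lem:key}). Applied to an estimator and the truth, it yields the risk bounds. Applied to the two estimators, it yields the equivalence.
\item Adding the two inequalities that express optimality controls both the prediction distance between the estimators and the difference of their penalties. These are the two quantities that Lemma \ref{lem:key} requires to be small.
\end{enumerate}
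The proofs of the two theorems use no subgradients, no Lagrange multipliers and no information on the supports of the estimators. The only result quoted is that an average of independent centered sub-Gaussian variables is sub-Gaussian.

The statements differ from the printed ones in two respects. First, we fix the conventions listed in Remark \ref{rem:norm}. Second, the equivalence theorem carries an extra hypothesis, Condition \ref{c5}. Some such hypothesis is unavoidable, because without it each half of the theorem can fail (Proposition \ref{prop}). It is automatically satisfied by the linear and logistic models of \citet{CLX} in the range of the number of studies that they state. We do not treat their theorem on variable selection.

\subsection{Outline of the Paper}
Section \ref{sec:set} defines the estimators. Section \ref{sec:thm} states the conditions and results, and Section \ref{sec:dis} comments on their scope. All proofs are in the Supplementary Material that follows.

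\section{Sparse Integrative Analysis and SHIR}\label{sec:set}
There are $M$ independent studies. Study $m$ has $n_m$ independent and identically distributed observations $(Y_i\m,X_i\m)$, where $X_i\m\in\RR^p$ has first coordinate $1$, and its design matrix is $\Xb\m$. Put $N=\sum_m n_m$ and $w_m=n_m/N$. The loss $f(a,y)$ is convex and twice differentiable in $a$, with derivatives $f'$ and $f''$. The target $\beta_0\m$ minimizes the population risk ${\sf E}f(b\T X_i\m,Y_i\m)$, assumed finite, over $b\in\RR^p$.

For an array $\beta=(\beta_j\m)\in\RR^{Mp}$, write $\beta\m\in\RR^p$ for the coefficients of study $m$ and $\beta_j\in\RR^M$ for those of covariate $j$. Let $\mu_j$ be the mean of the entries of $\beta_j$, and let $\alpha_j=\beta_j-\mu_j\mathbf 1$. For $\lambda_g>0$ define
\[
r(\beta_j)=|\mu_j|+\lambda_g\|\alpha_j\|_2,\qquad
\rho(\beta)=\sum_{j=2}^p r(\beta_j),\qquad
R(\beta)=\sum_{j=1}^p r(\beta_j).
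\]
Then $r$ and $R$ are norms and $\rho$ is the mixture penalty. The quantity $R(\beta-\beta_0)$ is the estimation error $\|\mu-\mu_0\|_1+\lambda_g\|\alpha-\alpha_0\|_{2,1}$ of \citet{CLX}.

The local and pooled losses are
\[
\Lh_m(b)=n_m^{-1}\sum_{i=1}^{n_m}f(b\T X_i\m,Y_i\m),\qquad
\Lh(\beta)=\sum_{m=1}^M w_m\Lh_m(\beta\m).
\]
Let $\bL\m$ minimize $\Lh_m(b)+\lambda_m\sum_{j\ge2}|b_j|$. Put $\Hh=\nabla^2\Lh(\bL)$ and $\hn{v}=(v\T\Hh v)^{1/2}$. Up to an additive constant, the summaries sent by the sites determine the Taylor polynomial
\[
\Lt(\beta)=\Lh(\bL)+\nabla\Lh(\bL)\T(\beta-\bL)+\tfrac12\hn{\beta-\bL}^2 .
\]
Write $Q_\lambda=\Lt+\lambda\rho$, and let $\Ec=\Lh-\Lt$ be the Taylor remainder. The two estimators are
\[
\bS\in\arg\min Q_\lambda,\qquad
\bI\in\arg\min(\Lh+\lt\rho)=\arg\min(Q_{\lt}+\Ec).
\]
Our results hold for every choice of minimizers, and the proofs show that minimizers exist with probability tending to one.

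\section{Theoretical Results}\label{sec:thm}

\subsection{Notation and definitions}
Limits are taken as $N\to\infty$ in the high dimensional regime $p+M\to\infty$, with $p\ge2$. As in \citet{CLX}, $n_m=\Theta(N/M)$ uniformly in $m$, and $\lambda_g=\Theta(M^{-1/2})$. We abbreviate ``with probability approaching one'' to w.p.a.1. Following their usage, $O_{\sf P}(x)$ denotes a quantity that is at most a constant times $x$ w.p.a.1. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\Sc_0=\{1\}\cup\{j:\beta_{0j}\ne0\}$, $s_0=|\Sc_0|$ and $R_0(v)=\sum_{j\in\Sc_0}r(v_j)$. Define
\[
q(v)=\max_m n_m^{-1}\|\Xb\m v\m\|_2^2,\qquad
\ell=\Big(\frac{\log p+M}{N}\Big)^{1/2},\qquad
\gamma=\frac{Bs_0M\log p}{N},
\]
where $B$ is the bound in Condition \ref{c2}. Here $\ell$ measures sampling noise and $\gamma$ measures aggregation error. In terms of the effective sample sizes of \citet{CLX}, $s_0\ell^2=1/n^{\sf eff}$ and $\gamma=\Theta(B/n_m^{\sf eff})$.

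\begin{remark}\label{rem:norm}
Three conventions differ from the printed text of \citet{CLX}.
(i) Their displayed criterion is $2\Lt+\lambda\rho$ plus a constant, so their $\lambda$ is twice ours. This does not affect the risk bounds. The relation $\lambda\sim\lt$ in the equivalence theorem must be read on a common scale, as is clear for least squares, where $\Lt=\Lh$.
(ii) Our $\Hh$ includes the weights $w_m$, as does their compatibility condition. Omitting the weights multiplies $\hn\cdot$ by $\Theta(M^{1/2})$. For bounded $M$ our theorems hold in either norm. In general the weights are needed, since in a linear model the $M$ intercepts alone contribute order $M^2/N$ to the unweighted squared error.
(iii) We count the unpenalized intercept as active even when its true value is zero.
\end{remark}

\subsection{Prediction and Estimation Consistency}

\begin{cond}\label{c1}
For each fixed $t>0$ there is a constant $\phi_t>0$ such that, w.p.a.1, $\phi_tR(v)^2\le s_0\hn v^2$ for all $v$ with $R(v)-R_0(v)\le tR_0(v)$.
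\end{cond}

\begin{cond}\label{c2}
The variables $X_{ij}\m f'\{(\beta_0\m)\T X_i\m,Y_i\m\}$ have uniformly bounded sub-Gaussian norms, and $\max_{m,i}\|X_i\m\|_\infty\le B$ w.p.a.1. The number $B$ may grow with $N$.
\end{cond}

\begin{cond}\label{c3}
There is a constant $C_L$ with $|f''(a,y)-f''(a',y)|\le C_L|a-a'|$ for all $a,a',y$.
\end{cond}

\begin{cond}\label{c4}
The local estimators satisfy $\max_m\|\bL\m-\beta_0\m\|_1=O_{\sf P}\{s_0(M\log p/N)^{1/2}\}$ and $q(\bL-\beta_0)=O_{\sf P}(s_0M\log p/N)$.
\end{cond}

\begin{remark}\label{rem:orig}
These conditions follow from Conditions 1--4 of \citet{CLX}. They assume compatibility, for all $t=\Theta(1)$, of $\nabla^2\Lh(\beta)$ at every $\beta$ with $\max_m\|\beta\m-\beta_0\m\|_2<\delta_1$, where $\delta_1$ is some radius of larger order than $(s_0M\log p/N)^{1/2}$. They also assume an $\ell_2$ rate that places $\bL$ in this neighborhood. We need compatibility only at $\bL$.
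\end{remark}

\begin{theorem}[Risk bounds]\label{thm1}
Under Conditions \ref{c1}--\ref{c4}, there is $\lambda=\Theta(\ell+\gamma)$ such that
\[
\hn{\bS-\beta_0}=O_{\sf P}\{s_0^{1/2}(\ell+\gamma)\},\qquad
R(\bS-\beta_0)=O_{\sf P}\{s_0(\ell+\gamma)\}.
\]
\end{theorem}

\subsection{Asymptotic Equivalence in Prediction and Estimation}
The sparsity assumption of \citet{CLX} is
\begin{equation}\label{sparse}
s_0=o\Big[\frac{\{N(\log p+M)\}^{1/2}}{BM\log p}\Big],\qquad\mbox{that is,}\qquad \gamma=o(\ell).
\end{equation}
Unlike SHIR, the IPD estimator depends on the curvature of the loss away from $\bL$. The next condition keeps that curvature stable.

\begin{cond}\label{c5}
Either $f(a,y)$ is quadratic in $a$, or $Bs_0M=o(N^{1/2})$ and at least one of the following holds:
\begin{itemize}
\item[(a)] $f''(a,y)\le e^{C|a-a'|}f''(a',y)$ for all $a,a',y$;
\item[(b)] w.p.a.1, $N^{-1}\sum_m\|\Xb\m v\m\|_2^2\le C\{\hn v^2+R(v)^2/s_0\}$ for all $v$.
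\end{itemize}
\end{cond}

\begin{remark}
Part (a) holds for the logistic loss, because $|f'''|\le f''$. It holds for any loss with $f''\ge c>0$ that satisfies Condition \ref{c3}, because $\log f''$ is then Lipschitz. Part (b) places no further restriction on the loss; it is an empirical analogue of the last requirement in assumption (A1) of \citet{BK}.

The bound $Bs_0M=o(N^{1/2})$ follows from \eqref{sparse} when $M=O(\log^2p)$. It is absent from the statement of Theorem 2 of \citet{CLX}. However, the range of $M$ that they give for that theorem at the end of their Section 4.5 includes the stronger requirement $M=o\{(N/\log p)^{1/2}/(Bs_0)\}$.
\end{remark}

\begin{theorem}[Asymptotic equivalence]\label{thm2}
Assume Conditions \ref{c1}--\ref{c5} and \eqref{sparse}. There is $\lt=\Theta(\ell)$ such that
\begin{equation}\label{ipd}
\hn{\bI-\beta_0}=O_{\sf P}(s_0^{1/2}\ell),\qquad R(\bI-\beta_0)=O_{\sf P}(s_0\ell).
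\end{equation}
Moreover, for some deterministic $\lambda_\Delta=o(\lt)$, SHIR with $\lambda=\lt+\lambda_\Delta$ satisfies
\begin{align}
\hn{\bS-\beta_0}&\le\hn{\bI-\beta_0}+o_{\sf P}(s_0^{1/2}\ell),\label{eqp}\\
R(\bS-\beta_0)&\le R(\bI-\beta_0)+o_{\sf P}(s_0\ell).\label{eqe}
\end{align}
In fact $\hn{\bS-\bI}=o_{\sf P}(s_0^{1/2}\ell)$.
\end{theorem}

Condition \ref{c5} can also be dropped entirely if the IPD estimator is known to attain the prediction rate that Condition \ref{c4} asks of the local estimators. This is shown in Remark \ref{rem:alt}, after the proof.

\subsection{The need for an additional condition}

\begin{prop}\label{prop}
There are two sequences of models that satisfy \eqref{sparse} and Conditions \ref{c1}--\ref{c4}, also in the original form described in Remark \ref{rem:orig}, and have the following properties for all $\lt=\Theta(\ell)$ and $\lambda_g=\Theta(M^{-1/2})$.
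\begin{itemize}
\item[(i)] In the first, $M=2$ and $Bs_0M=o(N^{1/2})$, but the estimation bound in \eqref{ipd} fails.
\item[(ii)] In the second, both (a) and (b) of Condition \ref{c5} hold and $M=n_m^2$, but \eqref{eqp} fails for every $\lambda_\Delta=o(\lt)$.
\end{itemize}
\end{prop}

Thus neither the curvature requirement nor the restriction on $M$ can simply be deleted from Condition \ref{c5}. Part (i) does not depend on any of the conventions in Remark \ref{rem:norm}, so it contradicts Theorem 2 of \citet{CLX} as printed.

\section{Discussion}\label{sec:dis}
The proofs of the two theorems use only two facts about $r$: it is a norm, and $\|u\|_2\le CM^{1/2}r(u)$. Under the corresponding conditions they therefore cover the group LASSO, $r(u)=M^{-1/2}\|u\|_2$, without change. The comparison \eqref{eqe} is one-sided, as it is in \citet{CLX}, and we do not claim that $R(\bS-\bI)$ is negligible. Finally, the examples of Proposition \ref{prop} involve a nearly flat loss or far more studies than patients per study. They concern the generality of the theorem and say nothing against the method in its intended applications.

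\appendix
\section{Supplementary Material}

\subsection{Two lemmas}

\begin{lemma}\label{lem:score}
Under Conditions \ref{c2} and \ref{c3}, w.p.a.1, for all $\beta$ and $v$,
\[
|\nabla\Lh(\beta_0)\T v|\le C\ell R(v),\qquad
|\nabla\Ec(\beta)\T v|\le CB\,q(\beta-\bL)R(v).
\]
\end{lemma}

\begin{proof}
The triangle inequality and $\lambda_g=\Theta(M^{-1/2})$ give
\begin{equation}\label{block}
\|v_j\|_2\le CM^{1/2}r(v_j).
\end{equation}
Since $w_m\le C/M$, the Cauchy--Schwarz inequality yields, for any array $z$,
\begin{equation}\label{dual}
\Big|\sum_{j,m}w_mz_j\m v_j\m\Big|\le CM^{-1/2}\max_j\|z_j\|_2\,R(v).
\end{equation}

For the first bound take $z\m=\nabla\Lh_m(\beta_0\m)$. Each entry is an average of $n_m$ independent sub-Gaussian variables, which are centered because $\beta_0\m$ minimizes the risk. Such an average has sub-Gaussian norm at most $Cn_m^{-1/2}$, so ${\sf E}\exp\{c(N/M)(z_j\m)^2\}\le2$ \citep[Propositions 2.5.2 and 2.6.1]{Ver}. Independence of the studies, Markov's inequality and a union bound give
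\[
{\sf P}\Big\{c(N/M)\max_j\|z_j\|_2^2>2(\log p+M)\Big\}\le p\,2^Me^{-2(\log p+M)}\to0 .
\]
Now apply \eqref{dual}.

For the second bound, the entries of $\nabla\Ec(\beta)$ are $w_mz_j\m$ with
\[
z_j\m=n_m^{-1}\sum_iX_{ij}\m\big\{f'(a_i+u_i,Y_i\m)-f'(a_i,Y_i\m)-f''(a_i,Y_i\m)u_i\big\},
\]
where $a=\Xb\m\bL\m$ and $u=\Xb\m(\beta\m-\bL\m)$. The expression in braces is at most $C_Lu_i^2/2$ in absolute value. Hence $|z_j\m|\le C_LB\,q(\beta-\bL)/2$, and \eqref{dual} applies again.
\end{proof}

\begin{lemma}\label{lem:key}
Under Condition \ref{c1}, for each fixed $\epsilon>0$ there is a constant $C_\epsilon>0$ such that, w.p.a.1, for all $\beta$ and $\beta'$,
\[
R(\beta-\beta_0)-R(\beta'-\beta_0)\le\rho(\beta)-\rho(\beta')+C_\epsilon s_0^{1/2}\hn{\beta-\beta'}+\epsilon R(\beta-\beta').
\]
\end{lemma}

\begin{proof}
Let $d=\beta-\beta'$. In $F(\beta)=R(\beta-\beta_0)-\rho(\beta)$ the terms with $j\notin\Sc_0$ cancel, so $F(\beta)-F(\beta')\le2R_0(d)$ by the triangle inequality. If $2R_0(d)\le\epsilon R(d)$, we are done. Otherwise Condition \ref{c1} applies to $d$ with $t=2/\epsilon$, and $2R_0(d)\le2R(d)\le2(s_0/\phi_t)^{1/2}\hn d$.
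\end{proof}

In the next two subsections we work on the events of these lemmas and of the assumed conditions, and take $N$ large. No further probability is needed.

\subsection{Proof of Theorem \ref{thm1}}
Since $\Lt=\Lh-\Ec$, Lemma \ref{lem:score} and Condition \ref{c4} give a constant $A\ge1$ such that
\[
|\nabla\Lt(\beta_0)\T v|\le\tfrac14A(\ell+\gamma)R(v)\quad\mbox{for all }v.
\]
Lemma \ref{lem:key}, with $\beta=\beta_0+v$, $\beta'=\beta_0$ and $\epsilon=1/4$, gives
\[
\rho(\beta_0+v)-\rho(\beta_0)\ge\tfrac34R(v)-C_{1/4}s_0^{1/2}\hn v .
\]
The function $\Lt$ is quadratic with Hessian $\Hh$. Therefore, for all $\lambda\ge A(\ell+\gamma)$ and all $v$,
\begin{align}
Q_\lambda(\beta_0+v)-Q_\lambda(\beta_0)
&\ge\tfrac12\hn v^2+\tfrac12\lambda R(v)-C_{1/4}\lambda s_0^{1/2}\hn v\notag\\
&\ge\tfrac14\big\{\hn v^2+\lambda R(v)\big\}-C_{1/4}^2s_0\lambda^2,\label{growth}
\end{align}
where the last step uses $xy\le x^2/4+y^2$. So $Q_\lambda$ is coercive and has a minimizer. At any minimizer the left side is at most zero, whence $\hn v^2+\lambda R(v)\le4C_{1/4}^2s_0\lambda^2$. Take $\lambda=A(\ell+\gamma)$.\qed

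\subsection{Proof of Theorem \ref{thm2}}
Put $\lt=2A\ell$ and $K=16A^2C_{1/4}^2$, and consider the compact convex neighborhood
\[
\Nc=\big\{\beta_0+v:\ \hn v^2+\ell R(v)\le8Ks_0\ell^2\big\}.
\]

\paragraph{Step 1: the remainder is nearly constant on $\Nc$.}
We show that, for some deterministic $\eta>0$ with $\eta\to0$,
\begin{equation}\label{flat}
|\Ec(\beta)-\Ec(\beta_0)|\le\eta s_0\ell^2\qquad(\beta\in\Nc).
\end{equation}
If $f$ is quadratic, then $\Ec=0$. Otherwise let $\beta=\beta_0+v\in\Nc$. By Taylor's theorem,
\[
\Ec(\beta)-\Ec(\beta_0)=\nabla\Ec(\beta_0)\T v
+\frac1{2N}\sum_{m,i}\big\{f''(\bar a_{mi},Y_i\m)-f''(a_{mi},Y_i\m)\big\}(\Xb\m v\m)_i^2 ,
\]
where $a_{mi}$ and $\bar a_{mi}$ are the linear predictors at $\bL$ and at some point between $\beta_0$ and $\beta$. The first term is at most $C\gamma s_0\ell$ in absolute value, by Lemma \ref{lem:score} and Condition \ref{c4}. For the second, \eqref{block} gives $\|v\m\|_1\le CM^{1/2}R(v)$, so by Condition \ref{c4}
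\[
|\bar a_{mi}-a_{mi}|\le B\big(\|v\m\|_1+\|\bL\m-\beta_0\m\|_1\big)\le C\zeta,\qquad \zeta=Bs_0M^{1/2}\ell .
\]
By \eqref{sparse} and Condition \ref{c5},
\[
\zeta^2=\Big(\frac1M+\frac1{\log p}\Big)\frac{\gamma^2}{\ell^2}+\frac{(Bs_0M)^2}{N}\to0 .
\]
Thus the second term is at most $C\zeta\hn v^2$ in absolute value under (a), and at most $C\zeta\{\hn v^2+R(v)^2/s_0\}$ under (b) and Condition \ref{c3}. Both bounds are at most $C\zeta s_0\ell^2$ on $\Nc$. This proves \eqref{flat} with $\eta=C(\gamma/\ell+\zeta)$.

\paragraph{Step 2: both estimators lie in $\Nc$.}
Set $\lambda_\Delta=\eta^{1/2}\ell$ and $\lambda=\lt+\lambda_\Delta$. Both $\lt$ and $\lambda$ lie in $[A(\ell+\gamma),4A\ell]$. By \eqref{growth} and \eqref{flat}, each of the convex functions $Q_\lambda$ and $Q_{\lt}+\Ec$ exceeds its value at $\beta_0$ by at least $(K-\eta)s_0\ell^2>0$ on the boundary of $\Nc$. By convexity, each attains its minimum, and does so only in $\Nc$. This proves \eqref{ipd}. It also shows that $d=\bS-\bI$ satisfies
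\begin{equation}\label{crude}
|\rho(\bS)-\rho(\bI)|\le R(d)\le16Ks_0\ell .
\end{equation}

\paragraph{Step 3: comparison.}
At the midpoint of the two estimators, $Q_\lambda$ is at least $Q_\lambda(\bS)$ and at most $\frac12Q_\lambda(\bS)+\frac12Q_\lambda(\bI)-\frac18\hn d^2$. Hence
\[
Q_\lambda(\bS)+\tfrac14\hn d^2\le Q_\lambda(\bI).
\]
Optimality of $\bI$ and \eqref{flat} give
\[
Q_{\lt}(\bI)\le Q_{\lt}(\bS)+2\eta s_0\ell^2 .
\]
When these are added, the loss $\Lt$ cancels and we are left with
\[
\tfrac14\hn d^2+\eta^{1/2}\ell\,\big\{\rho(\bS)-\rho(\bI)\big\}\le2\eta s_0\ell^2 .
\]
Dropping the first term gives $\rho(\bS)-\rho(\bI)\le2\eta^{1/2}s_0\ell$. Bounding the second term by \eqref{crude} gives $\hn d^2\le C\eta^{1/2}s_0\ell^2$, which proves the last assertion of the theorem and hence \eqref{eqp}. Now Lemma \ref{lem:key} shows that, for each fixed $\epsilon>0$, w.p.a.1,
\[
R(\bS-\beta_0)-R(\bI-\beta_0)\le\big(2\eta^{1/2}+CC_\epsilon\eta^{1/4}+16K\epsilon\big)s_0\ell .
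\]
Neither $K$ nor $\eta$ depends on $\epsilon$. Letting $N\to\infty$ and then $\epsilon\to0$ proves \eqref{eqe}.\qed

\begin{remark}\label{rem:alt}
Suppose that, in place of Condition \ref{c5}, the IPD estimator with $\lt=2A\ell$ exists and satisfies $q(\bI-\beta_0)=O_{\sf P}(s_0M\log p/N)$. Let $\Ec^*(\beta)=\nabla\Ec(\bI)\T\beta$. The convex functions $\Lt+\Ec^*$ and $\Lh$ have the same gradient at $\bI$, so $\bI$ also minimizes $Q_{\lt}+\Ec^*$. Since $Bq(\bI-\bL)\le C\gamma$, Lemma \ref{lem:score} gives \eqref{flat} for $\Ec^*$ with $\eta=C\gamma/\ell$. Steps 2 and 3, with $\Ec^*$ in place of $\Ec$, then give all the conclusions of Theorem \ref{thm2}.
\end{remark}

\subsection{Proof of Proposition \ref{prop}}
Nothing above depends on this subsection. In both examples $Y=X\T\beta_0\m$ in study $m$, the loss is nonnegative and vanishes only at $a=y$, and $\lambda_m=0$. The covariates are bounded by $B=1$ and, apart from the intercept, are centered. The score vanishes at $\beta_0$. The Hessian bounds below show that the designs have full column rank w.p.a.1, so $\bL=\beta_0$. Thus Conditions \ref{c2} and \ref{c4} and the $\ell_2$ rate hold trivially.

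\paragraph{Part (i).}
Let $M=2$, $p\to\infty$, $n_m=p^4$ and $h=1/p$. For $y>0$ let
\[
f(a,y)=y^3\log\cosh(a/y-1).
\]
Then $f\le y^2|a-y|$, $f''=y/\cosh^2(a/y-1)$ and $|f'''|\le2$, so Condition \ref{c3} holds. In both studies take
\[
X=(1,\ U,\ \mathbf 1_{\{U=1\}}Z\T)\T,\qquad
\beta_0\m=\Big(\frac{1+h}2,\ \frac{1-h}2,\ h^2,\ldots,h^2\Big)\T,
\]
where $U$ and the $p-2$ entries of $Z$ are independent uniform signs. Then $Y=h$ if $U=-1$, and $|Y-1|\le h$ if $U=1$. We have $s_0=p$, $\ell=\Theta\{h^2(\log p)^{1/2}\}$ and $\gamma=h^3\log p$. So \eqref{sparse} holds and $Bs_0M=o(N^{1/2})$.

Take $\delta_1=h$, which is of larger order than $(s_0M\log p/N)^{1/2}$. If $\|b-\beta_0\m\|_2<h$, then $|b\T X/Y-1|\le2$, so $f''(b\T X,Y)\ge cY$. Let $W=\mathbf 1_{\{U=1\}}(1,Z\T)\T$. By Hoeffding's inequality, w.p.a.1 every entry of the sample mean of $WW\T$ in each study is within $p^{-3/2}$ of the corresponding entry of $\frac12I$. This mean is then at least $\frac14I$, and at least a quarter of the observations have $U=-1$. Hence, for all such $b$ and all $u\in\RR^p$,
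\[
u\T\nabla^2\Lh_m(b)u\ge c\Big\{h(u_1-u_2)^2+(u_1+u_2)^2+\sum_{j\ge3}u_j^2\Big\}\ge c\|u\|_1^2/p .
\]
So compatibility holds throughout the neighborhood, with a constant that does not depend on $t$.

Let $\beta^*$ equal $(1,0,h^2,\ldots,h^2)\T$ in both studies. It fits the observations with $U=1$ exactly and has loss at most $h^2$ on the others. Also $\rho(\beta^*)\le h$. Comparing $\bI$ with $\beta^*$ gives $\rho(\bI)\le h+h^2/\lt\to0$. Therefore
\[
R(\bI-\beta_0)\ge\rho(\beta_0)-\rho(\bI)\ge\tfrac12-o(1),
\]
whereas $s_0\ell=\Theta\{h(\log p)^{1/2}\}\to0$.

\paragraph{Part (ii).}
Let $p=2$, $n_m=n\to\infty$, $M=n^2$ and $X=(1,U)\T$, with $U$ a uniform sign. Take $\beta_0^{(1)}=(1,M)\T$ and $\beta_0\m=(1,0)\T$ for $m\ge2$. Let
\[
f(a,y)=\psi(a-y),\qquad\psi(u)=u^2-\log\cosh u .
\]
Then $\psi''$ is Lipschitz, $1\le\psi''\le2$ and $\psi''(0)=1$. This gives Condition \ref{c3} and parts (a) and (b) of Condition \ref{c5}. By Hoeffding's inequality, w.p.a.1 the frequencies $\pi_\pm\m$ of $U=\pm1$ are within $n^{-1/4}$ of $1/2$ in every study. On this event $v\T\nabla^2\Lh(\beta)v\ge c\|v\|_2^2/M\ge cR(v)^2$ for all $\beta$ and $v$, which gives compatibility. Also $s_0=2$, $\ell\sim n^{-1/2}$ and $\gamma=\Theta(1/n)$, so \eqref{sparse} holds.

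Let $v=\bI-\beta_0$ and $u_\pm\m=v_1\m\pm v_2\m$, so that
\[
\hn v^2=M^{-1}\sum_m\big\{\pi_+\m(u_+\m)^2+\pi_-\m(u_-\m)^2\big\}.
\]
The first order conditions for $\bI$ are
\begin{equation}\label{foc}
2\pi_\pm\m\psi'(u_\pm\m)=\mp\lt Mg_m ,
\end{equation}
where $g\in\RR^M$ is a subgradient of $r$ at the vector of fitted slopes. Since $\|g\|_2\le M^{-1/2}+\lambda_g$ and $|\psi'(u)|\ge|u|$, we get $\|v_2\|_2=O(n^{1/2})$. So the fitted slopes have mean $\mu_2=1+o(1)$. Their centered part $\alpha_2$ has norm and first entry both asymptotic to $M$, and its other entries are $O(n^{1/2})$. It follows that $g=M^{-1}\mathbf 1+\lambda_g\alpha_2/\|\alpha_2\|_2$. Hence $Mg_1\sim M\lambda_g$, and $Mg_m\to1$ uniformly in $m\ge2$.

Now $\lt\to0$ and $\lt M\lambda_g\to\infty$, while $\psi'(u)\sim u$ as $u\to0$ and $\psi'(u)\sim2u$ as $|u|\to\infty$. So \eqref{foc} gives $|u_\pm^{(1)}|\sim\lt M\lambda_g/2$, and $|u_\pm\m|\sim\lt$ for $m\ge2$. The same calculation applies to SHIR, with $\lambda$ in place of $\lt$ and $u$ in place of $\psi'(u)$. Thus
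\[
\hn{\bI-\beta_0}^2\sim\lt^2(1+M\lambda_g^2/4),\qquad
\hn{\bS-\beta_0}^2\sim\lambda^2(1+M\lambda_g^2).
\]
Since $M\lambda_g^2=\Theta(1)$ and $\lambda\sim\lt$, the prediction error of SHIR exceeds that of IPD by at least $c\ell$ w.p.a.1. Hence \eqref{eqp} fails.\qed

\end{document}
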